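# Secondary Objectives in $L_0$ Isotonic Regression: Formulation Size and Conditional Time Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $L_0$ isotonic regression makes data monotonic by changing as few labels as possible. For $n$ points in fixed dimension, Stout finds one with a flow network of nearly linear size. With $\ell$ labels, the known network that also minimizes a secondary error is about $\ell$ times larger. We give three lower bounds on this factor.

The first is unconditional. For $100\le\ell\le n/8$ there are data on a rooted tree, and hence in the plane, for which every flow network, $(\min,+)$ recurrence, linear program or second-order cone program giving the optimal secondary error for all vertex weights has size $\Omega(n\ell)$. The formulation may depend arbitrarily on the data, but the weights must enter affinely.

The second concerns arbitrary algorithms on unweighted four-dimensional data. Improving $n\ell$ time by a polynomial factor, with polynomial dependence on the bit length, would give an exponential speedup for satisfiability of general circuits if the secondary error is $L_2$, and of general formulas if it is $L_1$.

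The third concerns Stout's algorithm for weak ordinal regression on dags. Its factor $\ell$ cannot be polynomially reduced without such a speedup for CNF formulas of unbounded width.

## 1 Introduction

Suppose a lender grades applicants and expects that a grade should not fall when income and savings both rise. Its records will often contradict this, and one remedy is to alter as few grades as possible. There are usually many ways to do so, and the lender would prefer one in which the altered grades do not move far. We ask how much this preference adds to the computation.

To be precise, let $V$ be a set of $n$ vertices with a partial order $\prec$, and let $f:V\to\mathcal L$, where $\mathcal L$ is a set of $\ell$ real *labels*. A function $g$ is *isotonic* if $u\prec v$ implies $g(u)\le g(v)$, and it *keeps* $v$ if $g(v)=f(v)$. An *$L_0$ regression* is an isotonic function that keeps as many vertices as possible. An *$L_{0,p}$ regression* is an $L_0$ regression minimizing $\|f-g\|_p$. Regressions may be *real-valued* or required to be *label-valued*, and our lower bounds for $L_{0,p}$ apply to both. Points in $d$ dimensions are ordered coordinate-wise.

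Stout [14] showed that in fixed dimension $L_0$ and $L_{0,\infty}$ regressions need only $O(\log n)$ flow computations on networks of nearly linear size. For $p\in\{1,2\}$ he gave $O(n\ell)$ algorithms on linear orders. On other orders he solved a *weak* version, in which the set $C$ of kept vertices is fixed beforehand. He also noted that an earlier approach to the full problem [12] multiplies the size by $\ell$. It is natural to hope that his constructions can be extended to avoid this. We prove three limits on such improvements.

1. For $100\le \ell\le n/8$, formulations that handle all vertex weights need size $\Omega(n\ell)$ on rooted trees and in every dimension $d\ge2$ (Theorem 1). No hypothesis is needed. Either objective alone has a formulation of nearly linear size. For label-valued regressions the bound is tight on trees, and tight up to logarithmic factors in fixed dimension.

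2. In four dimensions, no algorithm for unweighted $L_{0,2}$ regression beats $n\ell$ by a polynomial factor, with polynomial dependence on the bit length, unless circuit satisfiability can be solved exponentially faster than by exhaustive search. The same holds for $L_{0,1}$ with formulas in place of circuits (Theorem 5). For label-valued regressions this matches the known exponent.

3. On dags, the factor $\ell$ in Stout's bound for weak $L_{0,0|C}$ regression [14, Theorem 6] cannot be replaced by $\ell^{1-\varepsilon}$ without a similar speedup for CNF satisfiability (Theorem 8).

We know of no published polynomially superlinear lower bound, on size or on time, for these regression problems.

## 2 Background

Vertices $u\prec v$ with $f(u)>f(v)$ form a *violating pair*. A set can be kept iff it contains no such pair. A largest such set is found by a minimum flow in a *violator dag*, whose paths represent the violating pairs. Using extra (Steiner) vertices, Stout represents a $d$-dimensional order by a dag of size $O(n\log^{d-1}n)$ [13], and its violating pairs by one of size $O(n\log^d n)$ [14].

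A *loss* is a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, such as $t^p$. Let $e_v(g)=\varphi(|f(v)-g(v)|)$, and for weights $w\in[0,1]^V$ let
$$\operatorname{opt}(w)=\min\{\,w\cdot e(g): g\text{ is an }L_0\text{ regression of }f\,\}.$$

For label-valued regressions there is a standard way to compute this [12]; see also [3, 10]. Charge a large penalty $\alpha$ for each changed vertex, and use a binary variable for each statement "$g(v)\ge\lambda$". If a connected dag with $m$ edges represents the order, the result is a minimum cut problem of size $O(m\ell)$. With the flow algorithm of [5], label-valued $L_{0,1}$ and $L_{0,2}$ regressions in fixed dimension therefore take $(n\ell)^{1+o(1)}B^{O(1)}$ time for $B$-bit integer labels. For $p=1$ the restriction to labels loses nothing.

To ask whether a smaller network exists we use extended formulations [16, 9]. A *second-order cone* is a set $\{(t,y)\in\mathbb R\times\mathbb R^r:\|y\|_2\le t\}$, where $r=0$ gives a half-line. A *formulation of size $\sigma$* for a function $\operatorname{val}$ on $[0,1]^V$ is a representation
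$$\operatorname{val}(w)=\inf_{x\in Q}F(w,x),$$
where $Q$ is the intersection of an affine subspace with a product of $\sigma$ second-order cones, and $F$ is affine in each argument. Both $Q$ and $F$ may depend on the order and on $f$ in any way. The weights must therefore be allowed to vary, since otherwise a formulation could just store the answer.

This definition covers linear programs with $\sigma$ inequalities and an objective affine in $w$. By duality it also covers programs $\max\{c\cdot y:Ay\le b(w)\}$ with $b$ affine. The following thus give formulations of size linear in their own:

- maximum flow networks with capacities affine in $w$;
- minimum flow networks with lower bounds affine in $w$, where the flow value is subtracted from an affine function of $w$;
- recurrences that apply $\min$ and $+$ to affine functions of $w$. One maximizes the output, bounding each minimum above by its arguments (compare [11]).

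Stout's violator network is a formulation of size $O(n\log^d n)$ for weighted $L_0$ error alone. Real-valued weighted $L_1$ and squared $L_2$ regression, and their weak versions, have immediate formulations of size $O(m)$. Quadratic size bounds are known for some unrelated polytopes, such as neighborly ones [7].

Our time bounds are reductions from satisfiability that split the variables into two groups, as in [15]. Such bounds used to be based on the Strong Exponential Time Hypothesis, which concerns CNF formulas of bounded width and has recently been refuted (see the account in [2]). We do not use it. Following [1], we start from richer classes: circuits, formulas, and CNF formulas of unbounded width. For none of these do we know an algorithm taking $2^{(1-\delta)k}s^{O(1)}$ time, with $\delta>0$ fixed, on instances with $k$ variables and size $s$.

## 3 Formulations on Trees and Multidimensional Orderings

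A rooted tree is ordered by ancestry, with the root smallest. We will prove

**Theorem 1.** *Let $100\le\ell\le n/8$, let $\mathcal L$ be any set of $\ell$ labels, and let $\varphi$ be any loss. There is a label function on a rooted tree with $n$ vertices for which every formulation of $\operatorname{opt}$ has size at least $n(\ell-99)/48$.*

*If the labels are consecutive integers and $\varphi(t)=t^p$ with $p\ge1$, the same bound holds for every function that approximates $\operatorname{opt}$ on $[0,1]^V$ with relative error at most $n^{-4p-15}$.*

**Corollary 2.** *For label-valued regressions and $100\le\ell\le n/8$, the worst-case size of a smallest formulation of $\operatorname{opt}$ is*

a) *$\Theta(n\ell)$ on rooted trees, and*

b) *$\Omega(n\ell)$ and $O(n\ell\log^{d-1}n)$ in any fixed dimension $d\ge2$.*

*The same holds for the minimum of $w\cdot e(g)+\alpha\|f-g\|_0$ over all label-valued isotonic $g$, when $\alpha$ is sufficiently large.*

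*Proof:* If $\alpha>n\varphi(\max\mathcal L-\min\mathcal L)$, the penalized minimum differs from $\operatorname{opt}(w)$ by a constant. The upper bounds are the networks of Section 2. For the lower bound in b), number the tree in preorder twice, visiting children left to right and then right to left. These two coordinates induce the ancestor order. $\Box$

### 3.1 The Data

Let $H=\ell-3$ and write the labels as $\lambda_{-1}<\lambda_0<\dots<\lambda_{H+1}$. Let $N=\lfloor(n-4H-1)/6\rfloor$, so that $N\ge n/12$. The tree is built as follows.

- It starts with the *trunk*, a path of $N+1$ vertices labeled $\lambda_0$.
- The path continues with $s_1\prec\dots\prec s_H$, where $f(s_r)=\lambda_r$.
- The vertex $s_H$ has children $t_1,\dots,t_N$ labeled $\lambda_{H+1}$. Each $t_j$ has a child $c_j$ labeled $\lambda_{-1}$.
- The $s_r$ and $t_j$ are called *switches*. A switch $v$ with label $\lambda_r$ has a *tail*, a further branch $v\prec v'\prec v''\prec v'''$ whose three new vertices are labeled $\lambda_{H+1},\lambda_{r-1},\lambda_{r-1}$.

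This uses $6N+4H+1$ vertices. Lengthen the trunk to reach exactly $n$.

For $0\le i\le H$ and $z\in\{0,1\}^N$, define $g_{i,z}$ as follows. It keeps the trunk. It keeps $s_1,\dots,s_i$ and each $t_j$ with $z_j=1$, and equals $\lambda_{H+1}$ on their tails. Any other switch has a label $\lambda_r$ with $r>i$. It receives the value $\lambda_i$, and its tail receives $\lambda_{r-1}$. Finally, $c_j$ receives the value of $t_j$. This function is isotonic, and it keeps two of $v,v',v'',v'''$ for each switch $v$.

No isotonic function keeps more. Each of $v,v'$ forms a violating pair with each of $v'',v'''$. Each trunk vertex forms one with each $c_j$, and the trunk has more than $N$ vertices. Hence every $g_{i,z}$ is an $L_0$ regression. Moreover, every $L_0$ regression keeps the trunk, and at each switch it keeps either $\{v,v'\}$ or $\{v'',v'''\}$. We call the switch *on* in the first case and *off* in the second.

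Let $u_r=\varphi(\lambda_r-\lambda_{-1})$, so that $u_0<\dots<u_{H+1}$, and write $y_+=\max\{y,0\}$.

**Lemma 3.** *For each $0\le\theta<H$ and $1\le j\le N$ there are nonnegative weights $w^{\theta,j}$ such that the minimum of $w^{\theta,j}\cdot e(g)$ over $L_0$ regressions is $u_{H+1}$, and*
$$S[(i,z),(\theta,j)]:=w^{\theta,j}\cdot e(g_{i,z})-u_{H+1}=\begin{cases}(u_i-u_\theta)_+&\text{if }z_j=0,\\(u_\theta-u_i)_+&\text{if }z_j=1.\end{cases}$$

*Proof:* For a switch $v$ labeled $\lambda_r$, let $o_v(g)=e_{v'}(g)/\varphi(\lambda_{H+1}-\lambda_{r-1})$. This is $0$ if $v$ is on. If $v$ is off then $g(v')\le\lambda_{r-1}$, so $o_v(g)\ge1$, with equality for $g_{i,z}$. Define the weights by
$$w^{\theta,j}\cdot e(g)=e_{c_j}(g)+(u_{H+1}-u_\theta)\,o_{t_j}(g)+\sum_{r=1}^{\theta}(u_r-u_{r-1})\,o_{s_r}(g).$$

Let $g$ be any $L_0$ regression. Let $i$ be the largest index for which $s_i$ is on, or $0$ if there is none. Then the final sum is at least $(u_\theta-u_i)_+$.

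If $t_j$ is on, then $e_{c_j}(g)\ge u_{H+1}$, and the total is at least $u_{H+1}+(u_\theta-u_i)_+$. If $t_j$ is off, then $e_{c_j}(g)\ge u_i$, and the total is at least
$$u_i+u_{H+1}-u_\theta+(u_\theta-u_i)_+=u_{H+1}+(u_i-u_\theta)_+ .$$
All of these are equalities for $g_{i,z}$, and $i=\theta$ attains $u_{H+1}$. $\Box$

### 3.2 Decomposing $S$

A *cone term* is a matrix with entries $\langle a_r,b_c\rangle$, where the vectors $a_r$ for the rows and $b_c$ for the columns lie in one second-order cone. Its entries are nonnegative.

The next proof counts rectangles, as in [16]. Studying a cone term through the connected components of its zeros is an idea of Fawzi [6], and the rescaling is in the spirit of [4].

**Lemma 4.** *Let $R=NH$, and scale $S$ so that its positive entries lie in $[1,M]$. If a sum of $K$ cone terms is entrywise within $\delta=1/(65M^2R^7)$ of $S$, then $K\ge R/4$.*

*Proof:* *Mark* the entries with $z_j=0$ and $i=\theta+1$. They are positive, and there are $R2^{N-1}$ of them.

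We first show that a submatrix of $S$ without zeros has at most $2^{N-1}$ marked entries. Suppose that $q$ different indices $j$ occur among its columns. A column $(\theta,j)$ and a value of $i$ determine $z_j$, so the submatrix has at most $2^{N-q}$ rows with any given $i$. If it contains a marked entry in row $(i,z)$ and column $(i-1,j)$, then $z_j=0$ forces $\theta<i$ for all of its columns $(\theta,j)$. Thus for each $j$ only the column with the largest $\theta$ can contain marked entries. There are therefore at most $q2^{N-q}\le2^{N-1}$.

Now suppose $K<R/4$. Say that a term *serves* a marked entry if its value there is at least $1/R$. The terms sum to at least $1/2$ at a marked entry, so every marked entry is served. We show that one term serves at most $4\cdot2^{N-1}$ of them, which is a contradiction.

Let $T[r,c]=\langle a_r,b_c\rangle$ be a nonzero term, and let $\bar b$ be the sum of the $R$ vectors $b_c$. If $\bar b$ is on the boundary of the cone, then all the $b_c$ lie on one ray, and we can rewrite $T$ using a half-line. So assume $\bar b$ is interior. The cone is homogeneous and self-dual. Applying an automorphism to the $b_c$, and its inverse transpose to the $a_r$, we may therefore assume $\bar b=(1,0)$.

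Let $\mu_r$ and $\nu_c$ be the first coordinates of $a_r$ and $b_c$. Then $\nu_c\le1$ and $\mu_r=\sum_cT[r,c]\le2MR$. We can write $T[r,c]=\mu_r\nu_c(1-\langle\xi_r,\zeta_c\rangle)$ with $\|\xi_r\|,\|\zeta_c\|\le1$. Append two coordinates, one used only by the $\xi_r$ and one only by the $\zeta_c$, to make them unit vectors. Then
$$T[r,c]=\tfrac12\mu_r\nu_c\|\xi_r-\zeta_c\|^2 .$$
At an entry served by $T$ this gives
$$\mu_r\ge\frac1{2R},\qquad \nu_c\ge\frac1{4MR^2},\qquad\|\xi_r-\zeta_c\|^2\ge\frac1{MR^2}.$$

Form a bipartite graph on the rows and columns that contain an entry served by $T$, joining $r$ to $c$ when $S[r,c]=0$. On an edge $T[r,c]\le\delta$, so $\|\xi_r-\zeta_c\|^2\le16\delta MR^3$. A simple path has at most $2R$ edges. Hence a row and column in the same component satisfy
$$\|\xi_r-\zeta_c\|^2\le64\,\delta MR^5<\frac1{MR^2}.$$
So the row and column of a served entry lie in different components.

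Color the components red or blue independently and uniformly. The red rows and blue columns form a submatrix without zeros, and it contains each entry served by $T$ with probability $1/4$. Thus $T$ serves at most $4\cdot2^{N-1}$ entries. $\Box$

### 3.3 From a Formulation to a Decomposition

This step adapts the factorization theorems of [16, 9]. Suppose $(Q,F)$ is a formulation of size $\sigma$ for a function with $|\operatorname{val}-\operatorname{opt}|\le\eta$ on $[0,1]^V$, where $\eta>0$.

If the projection of $Q$ to one of the cones misses its interior, then that projection lies on a ray. Replace the cone by this ray, or delete it if the projection is $\{0\}$. By averaging, $Q$ now has a point interior to every cone. Conic duality then gives, for each $w$, a point $y_w$ in the product of the cones with
$$F(w,x)-\operatorname{val}(w)=\langle x,y_w\rangle\qquad\text{for all }x\in Q.$$

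For an $L_0$ regression $g$ we have $\max_w\inf_{x\in Q}\,(F(w,x)-w\cdot e(g))\le\eta$. The cube is compact and the expression is affine in each argument. The minimax theorem therefore gives $x_g\in Q$ with $F(w,x_g)\le w\cdot e(g)+2\eta$ for all $w$ in the cube. Now
$$w\cdot e(g)+2\eta-\operatorname{val}(w)=\big[\,w\cdot e(g)+2\eta-F(w,x_g)\,\big]+\langle x_g,y_w\rangle .$$

The bracket is a nonnegative affine function on the cube. It is thus a nonnegative combination of the $2n$ functions $w_v$ and $1-w_v$, with coefficients depending on $g$. So the right side, as a matrix indexed by $g$ and $w$, is a sum of at most $2n+\sigma$ cone terms. The left side is within $3\eta$ of $w\cdot e(g)-\operatorname{opt}(w)$.

Choose $W$ so that every $w^{\theta,j}/W$ lies in the cube. Restrict to these weights and to the functions $g_{i,z}$, and multiply by $W$. We obtain a matrix within $3\eta W$ of $S$. For an exact formulation $\eta$ can be arbitrarily small, so Lemma 4 gives
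$$\sigma\ge NH/4-2n\ge n(\ell-99)/48 .$$

For consecutive integer labels and $\varphi(t)=t^p$, the positive entries of $S$ are at least $1$ and we may take $W=M=\ell^p$. Also $R\le n\ell$ and $\operatorname{opt}\le n\ell^p$. With relative error $\varepsilon$ we may take $\eta=\varepsilon n\ell^p$, and Lemma 4 applies if $195\,\varepsilon n^8\ell^{4p+7}\le1$. Since $\ell\le n/8$, this holds for $\varepsilon=n^{-4p-15}$. Theorem 1 follows. $\Box$

## 4 $L_{0,p}$ Isotonic Regression in Four Dimensions

Theorem 1 does not limit algorithms that avoid formulations, and it requires weights. The next result has neither restriction, but it is conditional.

**Theorem 5.** *Fix $p\in\{1,2\}$ and $0<\varepsilon\le\gamma\le1$. Suppose that, for $n$ points in $\mathbb Z^4$ with at most $n^\gamma$ distinct $B$-bit integer labels, the set of points kept by some $L_{0,p}$ regression can be found in $n^{1+\gamma-\varepsilon}B^{O(1)}$ time. Then satisfiability with $k$ inputs and $s\ge k$ two-input gates can be decided in $2^{(1-\varepsilon/2)k}s^{O(1)}$ time*

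a) *for all Boolean circuits, if $p=2$, and*

b) *for all Boolean formulas, if $p=1$.*

In the reduction almost all regression values move up and down together, and their common height encodes some of the inputs. One copy of the circuit can then be reused at every height.

### 4.1 Evaluating a Circuit

A *placement problem* is a multigraph with positive integer edge weights $\omega$, in which some nodes $u$ are *restricted* to finite sets $D_u$ of integers. A *placement* gives each node a real value $x_u$, with $x_u\in D_u$ if $u$ is restricted. Its cost is $E(x)=\sum_{uv}\omega_{uv}|x_u-x_v|$, and $E^*$ denotes the least cost.

Some optimal placement uses only values from the sets $D_u$. Indeed, the nodes sharing any other value can be moved together, without increasing the cost, until they meet another node.

We may assume that the circuit consists of AND gates, with negations on its wires. Let $h$ be its depth. Let $k_1=\lfloor\gamma k/(1+\gamma)\rfloor$, which we may assume is positive, and let $H=2^{k_1}$ and $N=2^{k-k_1}$. Then $H\le N^\gamma$. List the assignments to the first $k_1$ inputs as $a_0,\dots,a_{H-1}$.

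There is a restricted node for each of the $2k_1$ literals on these inputs, and one for each of the constants $\bot=0$ and $\top=1$. For each such node $u$ let
$$D_u=\{\,3i+u(a_i):0\le i<H\,\},$$
where $u(a_i)\in\{0,1\}$ is its truth value. These nodes come in complementary pairs $u,\bar u$.

For each of the $N$ assignments $b$ to the remaining inputs, make a copy of the circuit with those inputs replaced by $\bot$ or $\top$. Each gate has two unrestricted nodes $z,\bar z$, and a negated wire uses the complementary node. If the gate computes $q_1\wedge q_2$, the *arguments* of $z$ are $(q_1,q_2,\bot)$ and those of $\bar z$ are $(\bar q_1,\bar q_2,\top)$. Each of these nodes should equal the median of its arguments.

As in the P-completeness proof for maximum flow [8], earlier gates get larger weights. Let
$$\omega_z=\omega_{\bar z}=1+2\sum_{z\to y}\omega_y,$$
summing over the wires from this gate to other gates. At most $2^t$ paths of length $t$ end at any gate, so in one copy the gate weights sum to $O(s4^h)$. Add the following edges, discarding loops.

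1. For each gate node $z$, including the barred ones, with arguments $(q_1,q_2,q_3)$: the edges $zq_1,zq_2,zq_3$ of weight $2\omega_z$, and the edges $q_1\bar q_2,\ q_2\bar q_3,\ q_3\bar q_1$ of weight $\omega_z$.
2. In each copy, an edge of weight $1$ from the output node to $\top$.
3. From each literal node, edges to $\bot$ and $\top$ of weight $Z$, where $Z$ is one more than the total weight in steps 1 and 2.

**Lemma 6.** *If $E(x)<E^*+1$, then $x_\bot=3i$ for an assignment $a_i$ with the largest number of satisfying completions.*

*Proof:* Call $x$ *aligned at $i$* if $x_u=3i+u(a_i)$ for every restricted node. For a literal $u$, the integer $|x_u-x_\bot|+|x_u-x_\top|$ is at least $1$. It equals $1$ only when the three values belong to the same $i$. So a placement that is not aligned costs at least $(2k_1+1)Z$. An aligned placement with all values in $\{3i,3i+1\}$ costs at most $(2k_1+1)Z-1$. Hence $x$ is aligned.

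Now fix $i$ and consider a cheapest placement aligned at $i$. Suppose a gate node $z$ is at distance $\Delta$ from the median of its arguments. Moving it there saves at least $2\omega_z\Delta$ on the three edges to its arguments. Each wire $z\to y$ contributes weight at most $4\omega_y$ to the other edges at $z$, and the output edge contributes at most $1$. These edges therefore have total weight at most $2\omega_z-1$, which forces $\Delta=0$. By induction, every node has value $3i$ plus its truth value.

For truth values with median $z$,
$$2\sum_{r=1}^3|z-q_r|=|q_1-q_2|+|q_2-q_3|+|q_3-q_1| .$$
Also $|q-q'|+|q-\bar q'|=1$ for any truth values $q,q'$. So the six edges added for $z$ in step 1 cost exactly $3\omega_z$, whatever the inputs are. The total cost is thus a constant independent of $i$, plus the number of $b$ for which $(a_i,b)$ does not satisfy the circuit. Since this number is an integer, the lemma follows. $\Box$

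### 4.2 Embedding a Placement Problem

Take a placement problem without isolated nodes whose sets $D_u$ lie in $[-Y,Y]$, for a positive integer $Y$. Subdivide each edge by a new unrestricted node, giving both halves the old weight. The graph is now simple and bipartite. Call its nodes and edges *elements*, and let
$$\beta_e=2\omega_e\ \text{ for an edge }e,\qquad\beta_u=-\sum_{e\ni u}\omega_e\ \text{ for a node }u.$$

Each element becomes a chain of data points. The chain of an edge consists of one or more *pulling* points with labels below $-Y$. The chain of a node $u$ starts with one or more pulling points with labels above $Y$. If $u$ is restricted, the chain continues with one point for each label in $D_u$, in decreasing order. The pulling points depend on $p$ and are specified later. Let $n_0$ be the total number of points in these chains.

The coordinates come from the folklore four-dimensional embedding of the incidence order of a bipartite graph. Number the nodes on each side from $1$, let $J=n_0+1$, and set
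$$P_i=(i,-i,-J,-J),\qquad P'_j=(-J,-J,j,-j),\qquad P_{ij}=(i,-i,j,-j)$$
for left node $i$, right node $j$ and edge $ij$. The only comparabilities among these vectors are that a node precedes its edges.

Place the chain of an element with vector $P$ at points $2JP+(t,t,t,t)$, using $-J<t\le0$ for nodes and $0\le t<J$ for edges. Then the whole chain of a node precedes the chains of its edges, and there are no other comparabilities between chains.

Finally, add a *floor* chain labeled $-Y$ below all these points, and a *ceiling* chain labeled $Y$ above them. Each may have any length greater than $n_0$.

Call an isotonic function *flat* if it keeps the floor and ceiling, has a single value $x_a$ on the chain of each element $a$, and has $x_u\in D_u$ for each restricted $u$.

**Lemma 7.** *Every flat function is an $L_0$ regression. For every $L_0$ regression $g$ there is a flat function that keeps the same points, uses only values of $g$, and has no larger error at any point.*

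*Proof:* Flat functions exist, and each keeps the floor, the ceiling and one point for each restricted node. A function that keeps no floor point, or no ceiling point, keeps fewer. Any other isotonic function has values in $[-Y,Y]$ on the element chains. It therefore keeps no pulling point, and at most one point of each decreasing sequence. This proves the first claim. It also shows that $g$ keeps the floor, the ceiling and exactly one point for each restricted node.

Let $x_a$ be the value of $g$ at the kept point if $a$ is a restricted node, at the last point of the chain if $a$ is an unrestricted node, and at the first point if $a$ is an edge. These values define a flat function. At points before the chosen one we have $g\le x_a\le f$, and at points after it we have $f\le x_a\le g$. So no error increases. $\Box$

For a flat function let
$$\Lambda(x)=\sum_a\beta_ax_a=\sum_{e=uv}\omega_e(2x_e-x_u-x_v).$$
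Since $x_e\ge\max\{x_u,x_v\}$, the triangle inequality gives $\Lambda(x)\ge E(x)$, where $E(x)$ is the cost of the placement of the original nodes.

Conversely, every placement with values in $[-Y,Y]$ extends to a flat function with $\Lambda=E$. Give each subdividing node the value of one of its neighbors, and each edge the larger value of its ends. Hence the minimum of $\Lambda$ is $E^*$, and a label-valued flat function attains it.

### 4.3 $p=2$

Embed the problem of Section 4.1 with $Y=3H$. Give each element $a$ one pulling point, labeled $-K\beta_a$, where $K=4Y^2n_0$. Its squared error is $K^2\beta_a^2+2K\beta_ax_a+x_a^2$. So the squared $L_2$ error of a flat function is
$$\text{constant}+2K\Lambda(x)+\rho(x),\qquad 0\le\rho(x)\le4Y^2n_0=K,$$
where $\rho$ collects the terms $x_a^2$ and the squared errors at the points coming from the sets $D_u$.

By Lemma 7, an $L_{0,2}$ regression keeps the same points as an optimal flat function, and that function has $E(x)\le\Lambda(x)\le E^*+1/2$. The point kept in the chain of $\bot$ reveals $x_\bot=3i$. By Lemma 6, the circuit is satisfiable iff $a_i$ has a satisfying completion, and we try all $N$ of them.

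Here $n_0=O(Ns)$ and $B=O(k+h+\log s)=O(s)$. Corresponding elements of different copies have the same $\beta$, so there are $O(H+s)$ distinct labels. Since $H\le N^\gamma$, we can lengthen the floor so that there are at most $n^\gamma$ labels while $n=Ns^{O(1)}$. As $1+\gamma-\varepsilon\ge1$, the total time, including the construction, is
$$N^{1+\gamma-\varepsilon}s^{O(1)}\le2^{(1-\varepsilon/(1+\gamma))k}s^{O(1)}\le2^{(1-\varepsilon/2)k}s^{O(1)}.$$

### 4.4 $p=1$

Now give each element $a$ exactly $|\beta_a|$ pulling points, labeled $Y+1$ for a node and $-Y-1$ for an edge. The $L_1$ error of a flat function is
$$\text{constant}+\Lambda(x)+\sum_{u\text{ restricted}}\ \sum_{y\in D_u}|x_u-y| .$$

The double sum is no longer negligible, so we cancel it. Before embedding, add for each restricted $u$ and each $y\in D_u$ a new node $(u,y)$. It is restricted to $\{y-3H,\,y+3H\}$ and joined to $u$ by an edge of weight $1$. Use $Y=6H$.

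The new node's own two terms in the double sum always total $6H$. Its edge and the term $|x_u-y|$ together cost
$$|x_u-x_{(u,y)}|+|x_u-y|\ge3H .$$
Since $|x_u-y|\le3H$, one of the two choices of $x_{(u,y)}$ gives equality. After minimizing over everything else, the error is therefore a constant plus the cost of the original placement. So an $L_{0,1}$ regression reveals $x_\bot$ in an optimal placement, and we finish as before.

There are $O(H)$ labels, each of $O(k)$ bits, and $n_0=O(kNs4^h)$. A formula can be rebalanced in polynomial time to polynomial size and depth $O(\log s)$, after which $n_0=Ns^{O(1)}$. The time is then as in Section 4.3, and Theorem 5 is proved. $\Box$

For $\alpha>n(\max f-\min f)$, the isotonic minimizers of $\|f-g\|_p+\alpha\|f-g\|_0$ are exactly the $L_{0,p}$ regressions. Theorem 5 therefore applies to this penalized problem as well.

## 5 Weak $L_{0,0|C}$ Regression on Dags

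For ordinal labels, Stout defines a weak regression by rounds [14, Section 3.4]. Number the labels by consecutive integers. First, a largest set $C$ without violating pairs is *pinned* at its data values. The *window* of an unpinned vertex extends from the largest pinned value below it in the order to the smallest pinned value above it. Its *trim* is the label in this window nearest its data value.

In round $t=1,2,\dots$ the *candidates* are the unpinned vertices whose trim is at distance exactly $t$ from their data value. A largest set of candidates with no violation among them is pinned at the trims.

Stout uses one flow computation per round. Together with trimming, and using [5], this takes $(m+\widehat m)^{1+o(1)}\ell$ time on a dag with $m$ edges, given a violator dag with $\widehat m$ edges.

**Theorem 8.** *Suppose that for some $0<\varepsilon\le1$ a weak $L_{0,0|C}$ regression can be found in $(m+\widehat m)^{1+o(1)}\ell^{1-\varepsilon}$ time, given $C$ and a violator dag, which may have Steiner vertices. Then satisfiability of CNF formulas with $k$ variables and $s$ clauses of any width can be decided in $2^{(1-\varepsilon/2+o(1))k}s^{O(1)}$ time.*

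*Proof:* Assume $k$ is even and let $N=2^{k/2}$. List the assignments to the two halves of the variables as $a_1,\dots,a_N$ and $b_1,\dots,b_N$. The labels are the integers from $-2N$ to $4N+1$. The dag has

- for each $i$, a path starting at a vertex $v_i$ labeled $4i+1$ and continuing with two *caps* labeled $2i+2$;
- for each clause $c$, a vertex $y_c$ labeled $-2N$;
- for each $j$, a vertex $z_j$ labeled $0$;
- an edge $v_i\to y_c$ if $a_i$ satisfies no literal of $c$, and an edge $y_c\to z_j$ if $b_j$ satisfies no literal of $c$;
- a *floor* path of $N+s+1$ vertices labeled $2$, whose last vertex has an edge to every $v_i$, $y_c$ and $z_j$.

Thus $v_i\prec z_j$ iff $(a_i,b_j)$ does not satisfy the formula, and $m=O(Ns)$. There is also a violator dag with $O(Ns)$ edges. One Steiner vertex connects the floor to all $y_c$ and $z_j$, Steiner copies of the $y_c$ connect the $v_i$ to the $z_j$, and the remaining violating pairs are listed directly.

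Every $y_c$ and $z_j$ forms a violating pair with every floor vertex, and $v_i$ forms one with each of its caps. So the only choice for $C$ is the floor together with the caps.

Consider rounds $1,\dots,2N$, up to the first in which some $z_j$ is pinned. No $y_c$ is a candidate, since its trim is at least $2$. The trim of $v_i$ is $2i+2$, at distance $2i-1$, and the trim of each $z_j$ is even. So in round $2i-1$ the only candidate is $v_i$, and it is pinned at $2i+2$.

Suppose none of $a_1,\dots,a_{i-1}$ has a satisfying completion. In round $2i$ the trim of $z_j$ is then $2i$ if $(a_i,b_j)$ satisfies the formula, and $2i+2$ otherwise. The vertices of the first kind are the only candidates. They are pairwise incomparable, so all of them are pinned.

By induction, if the formula is satisfiable then some $z_j$ is pinned at a value of at most $2N$. Otherwise every $z_j$ ends with a value of at least $2N+2$. The assumed algorithm therefore decides satisfiability in $N^{2-\varepsilon+o(1)}s^{O(1)}$ time. $\Box$

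## 6 Final Remarks

In fixed dimension it takes almost linear time to find some largest set of labels to keep. Once that set is chosen, minimizing the $L_1$ or $L_2$ error is an ordinary convex regression [14]. Our bounds place the extra cost in choosing the best such set. For label-valued regressions they determine the formulation size, up to logarithmic factors, from dimension 2 on. They determine the exponent of the running time from dimension 4 on, provided the corresponding satisfiability problems have no exponential speedup.

Several cases are not settled here. None of the bounds applies to linear orders. The tree in Section 3 has many independent switches that all interact with one value, and we do not see how to arrange this in a chain. Theorem 5 says nothing about running time in dimensions 2 and 3. For real-valued $L_{0,2}$ regression the lower bounds hold, but we do not claim a matching upper bound.
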